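# A Short Proof of Uniqueness for Static-Dynamic Hedges under Shortfall Risk

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of a theorem of İlhan, Jonsson and Sircar on hedging under power shortfall risk. Suppose that stock prices are continuous, that some equivalent local martingale measure has finite penalty, and that the vanilla options are not redundant. Then the risk left after dynamic hedging is differentiable in the static position, and it is strictly convex wherever the dual optimizer is an equivalent measure. The proof perturbs that optimizer by a bounded factor. It rests on the Hahn–Banach theorem and optional stopping, and needs no closedness or representation theorem for stochastic integrals. A separate argument extends the result to locally bounded prices with jumps.

## 1 Introduction

The seller of an exotic option with payoff $G^e$ can reduce her risk in two ways. She can trade the underlying stocks $S$ continuously, and she can sell, at time zero, quantities $\lambda\in\mathbb R^n$ of vanilla options with payoffs $G$ and prices $g$. If risk is measured by a convex risk measure $\rho$, her problem is

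$$\inf_{\lambda\in\mathbb R^n}\big(w(\lambda)-\lambda\cdot g\big),\qquad w(\lambda)=\inf_{Y\in\mathcal C}\rho(Y-G^e-\lambda\cdot G),\tag{1.1}$$

where $\mathcal C$ is the set of bounded claims that can be superhedged at no cost. A minimizer $\lambda^*$ is called an *optimal static hedge*.

İlhan, Jonsson and Sircar studied this problem for exponential utility in [9] and for general convex risk measures in [10]. The function $w$ is always convex. Uniqueness of the hedge calls for strict convexity, which is harder to obtain. The main result of [10], Theorem 3.2 there, gives a sufficient condition for it when $\rho$ is shortfall risk with a power loss. Its proof constructs a replicating strategy, using a theorem of Yor [16] and approximation results of Delbaen & Schachermayer [6].

### Perturbing the Dual Optimizer

We do not construct a strategy. The number $w(\lambda^*)$ is a maximum over martingale measures, attained at some $Q^*$. Suppose that $Q^*$ can be moved in *both* directions along a line of martingale measures $(1+sf)Q^*$, with $f$ bounded. By optimality, the move costs nothing to first order. If it changes the price of an additional option position to first order, then $w$ lies strictly above its tangent plane in the direction of that position. For continuous $S$, the required $f$ comes from separation and one stopping argument.

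Section 2 proves the dual formula and the differentiability of $w$. Section 3 contains the main theorem, its proof, and a comparison with earlier work. No result of [9] or [10] is used. Section 4, which the main proof does not need, removes the continuity assumption. Section 5 concludes.

## 2 Problem Formulation & Duality

### 2.1 The Market and the Risk Measure

The setting is that of [10]. The filtered space $(\Omega,\mathcal F,(\mathcal F_t)_{0\le t\le T},P)$ satisfies the usual conditions, and the payoffs $G^e,G_1,\dots,G_n$ are bounded and $\mathcal F_T$-measurable. The price process $S$ is a locally bounded $\mathbb R^d$-valued semimartingale. Only its increments matter, so we take $S_0=0$. We fix increasing stopping times $\sigma_j$ such that $P(\sigma_j=T)\to1$ and each stopped process $S^{\sigma_j}$ is bounded.

A predictable $S$-integrable process $\theta$ is *admissible* if $\int\theta\,dS$ is bounded below by a constant. We set

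$$\mathcal C=\Big\{Y\in L^\infty \;\Big|\; Y\le\int_0^T\theta\,dS\ \text{ for some admissible }\theta\Big\}.$$

This is a convex cone containing $-L^\infty_+$. Let $\mathcal K$ be the set of processes $V=\int\theta\,dS$ that are uniformly bounded. It is a linear space and is stable under stopping.

Let $\mathcal M^a$ (resp. $\mathcal M^e$) consist of the probability measures $Q\ll P$ (resp. $Q\sim P$) under which $S$ is a local martingale. We recall the standard fact that, for a probability measure $Q\ll P$,

$$Q\in\mathcal M^a\iff \mathbb E^Q[Y]\le0\ \ \forall\,Y\in\mathcal C\iff \mathbb E^Q[V_T]=0\ \ \forall\,V\in\mathcal K.\tag{2.1}$$

Indeed, a stochastic integral with respect to a local martingale is again a local martingale if it is bounded below. (For continuous integrators this is part of the construction of the integral; for the general case see [2].) By Fatou's lemma it is a supermartingale, so the first condition implies the second. This also shows that every $V\in\mathcal K$ is a martingale under every $Q\in\mathcal M^a$. The second condition implies the third because $\pm V_T\in\mathcal C$. The third implies the first on taking $V_T=\mathbf 1_A(S^i_{t\wedge\sigma_j}-S^i_{s\wedge\sigma_j})$ with $s<t$ and $A\in\mathcal F_s$.

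A *convex risk measure* is a convex, decreasing map $\rho:L^\infty\to\mathbb R$ with $\rho(X+m)=\rho(X)-m$ for constants $m$. Its penalty is the convex function

$$\alpha(Q)=\sup_{W\in L^\infty}\big(\mathbb E^Q[-W]-\rho(W)\big).\tag{2.2}$$

We write $\mathcal M^a_f$ and $\mathcal M^e_f$ for the subsets of $\mathcal M^a$ and $\mathcal M^e$ on which $\alpha$ is finite.

**Assumption 2.1.** The set $\mathcal M^e_f$ is nonempty, and $\rho$ is continuous from below: $\rho(X_k)\downarrow\rho(X)$ whenever $X_k\uparrow X$.

### 2.2 Dynamic Hedging

For $X\in L^\infty$ and $Q\in\mathcal M^a_f$, put

$$u(X)=\inf_{Y\in\mathcal C}\rho(Y-X),\qquad U(Q,X)=\mathbb E^Q[X]-\alpha(Q),$$

so that $w(\lambda)=u(G^e+\lambda\cdot G)$. From (2.1) and (2.2),

$$U(Q,X)\le u(X)\le\rho(-X).\tag{2.3}$$

Thus $u$ is finite under Assumption 2.1. It is convex because $\rho$ and $\mathcal C$ are, and $u(X+m)=u(X)+m$. Hence the directional derivative

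$$u'(X;Z)=\lim_{t\downarrow0}\frac{u(X+tZ)-u(X)}{t}$$

is finite, sublinear in $Z$, and at most $u(X+Z)-u(X)$.

**Proposition 2.2.** *Under Assumption 2.1, for all $X\in L^\infty$,*

$$u(X)=\max_{Q\in\mathcal M^a_f}U(Q,X).\tag{2.4}$$

*Moreover, for each $Z\in L^\infty$, some maximizer $Q$ satisfies $u'(X;Z)=\mathbb E^Q[Z]$.*

*Proof.* By the Hahn–Banach theorem there is a linear functional $\Lambda\le u'(X;\cdot)$ on $L^\infty$ with $\Lambda(Z)=u'(X;Z)$. Put $c=\Lambda(X)-u(X)$. Then $\Lambda(X')-u(X')\le c$ for all $X'\in L^\infty$. Since $u(Y-W)\le\rho(W)$ for $Y\in\mathcal C$, we obtain

$$\Lambda(Y)+\Lambda(-W)-\rho(W)\le c\qquad\text{for all }Y\in\mathcal C,\ W\in L^\infty.\tag{2.5}$$

Scaling $Y$ shows that $\Lambda\le0$ on $\mathcal C$; in particular $\Lambda$ is positive. Now let $Y=0$. Taking $W$ to be an arbitrary constant gives $\Lambda(1)=1$. Taking $W=-t\mathbf 1_{A_k}$ with $A_k\downarrow\emptyset$ gives $t\lim_k\Lambda(\mathbf 1_{A_k})\le c+\rho(0)$ for all $t>0$, so $\Lambda(\mathbf 1_{A_k})\to0$.

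Therefore $\Lambda=\mathbb E^Q$ for a probability measure $Q\ll P$, and $Q\in\mathcal M^a$ by (2.1). The supremum over $W$ in (2.5) gives $\alpha(Q)\le c$, that is, $U(Q,X)\ge u(X)$. Together with (2.3), this proves both claims. □

### 2.3 Differentiability and Existence of a Static Hedge

**Theorem 2.3.** *Suppose that Assumption 2.1 holds and that $\alpha$ is strictly convex on $\mathcal M^a_f$. Then (2.4) has a unique maximizer $Q^\lambda$ for $X=G^e+\lambda\cdot G$, and $w$ is convex and continuously differentiable, with $\nabla w(\lambda)=\mathbb E^{Q^\lambda}[G]$.*

*Proof.* The maximizer is unique because $U(\cdot,X)$ is strictly concave. Proposition 2.2 then gives $u'(X;Z)=\mathbb E^{Q^\lambda}[Z]$ for every $Z$. Taking $Z=\pm G_i$ shows that $w$ has the stated partial derivatives. A convex function on $\mathbb R^n$ whose partial derivatives exist everywhere is continuously differentiable [15, Theorem 25.2 and Corollary 25.5.1]. □

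The existence criterion of [10, Corollary 2.16] follows at once. We record it, although the main proof does not use it.

**Corollary 2.4.** *Under the hypotheses of Theorem 2.3, an optimal static hedge exists if $\lambda\cdot g<\sup_{Q\in\mathcal M^e_f}\mathbb E^Q[\lambda\cdot G]$ for all $\lambda\ne0$.*

*Proof.* Given $\lambda\neq0$, choose $Q\in\mathcal M^e_f$ with $\mathbb E^Q[\lambda\cdot G]>\lambda\cdot g$. By (2.3), $w(t\lambda)-t\lambda\cdot g\to\infty$ as $t\to\infty$. The closed convex set $\{\lambda\mid w(\lambda)-\lambda\cdot g\le w(0)\}$ thus contains the origin but no ray from it. It is therefore compact, and the infimum over $\lambda$ in (1.1) is attained. □

## 3 Shortfall Risk

Fix $p>1$ and $\xi>0$, and put $q=p/(p-1)$ and $r=(p\xi)^{1/p}$. Shortfall risk with power loss is the convex risk measure

$$\rho(X)=\inf\Big\{m\;\Big|\;\tfrac1p\,\mathbb E\big[((X+m)^-)^p\big]\le\xi\Big\}=\inf\big\{m\;\big|\;\|(X+m)^-\|_p\le r\big\},\tag{3.1}$$

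with norms taken under $P$. We check three well-known properties (see [8]).

First, $\rho$ is continuous from below. The map $m\mapsto\|(X+m)^-\|_p$ decreases strictly while it is positive, so it is less than $r$ for $m>\rho(X)$. If $X_k\uparrow X$, dominated convergence then gives $\rho(X_k)\le m$ for large $k$.

Second, by (2.2) and $L^p$–$L^q$ duality,

$$\alpha(Q)=\sup\big\{\mathbb E^Q[W]\;\big|\;W\in L^\infty,\ \|W^+\|_p\le r\big\}=r\,\Big\|\frac{dQ}{dP}\Big\|_q.$$

So $\mathcal M^a_f$ and $\mathcal M^e_f$ are the sets $\mathcal M^a_q$ and $\mathcal M^e_q$ of measures in $\mathcal M^a$ and $\mathcal M^e$ with density in $L^q$.

Third, $\alpha$ is strictly convex on $\mathcal M^a_q$. Equality in Minkowski's inequality forces two densities to be proportional, and hence equal.

Theorem 2.3 therefore applies as soon as $\mathcal M^e_q\neq\emptyset$, which is a standing assumption in [10].

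### 3.1 Uniqueness of the Static Hedge

The following is Theorem 3.2 of [10], with strict convexity expressed by a strict tangent inequality.

**Theorem 3.1.** *Let $\rho$ be given by (3.1). Suppose that $S$ is continuous, that $\mathcal M^e_q\ne\emptyset$, and that*

$$\inf_{Q\in\mathcal M^e_q}\mathbb E^Q[\mu\cdot G]<\sup_{Q\in\mathcal M^e_q}\mathbb E^Q[\mu\cdot G]\qquad\text{for all }\mu\in\mathbb R^n\setminus\{0\}.\tag{3.2}$$

*Then $w$ is continuously differentiable. If the maximizer $Q^*=Q^{\lambda^*}$ at some $\lambda^*\in\mathbb R^n$ is equivalent to $P$, then*

$$w(\lambda)>w(\lambda^*)+(\lambda-\lambda^*)\cdot\nabla w(\lambda^*)\qquad\text{for all }\lambda\ne\lambda^*.\tag{3.3}$$

*In particular, $w$ is strictly convex at such a $\lambda^*$, and if $\lambda^*$ is an optimal static hedge, it is the only one.*

The proof uses one lemma, which is proved in Section 3.2.

**Lemma 3.2.** *Let $S$ be continuous and let $Q,Q^*\in\mathcal M^a$ with $Q\ll Q^*$. Suppose that $Z\in L^\infty$ satisfies $\mathbb E^{Q^*}[Z]=0\ne\mathbb E^Q[Z]$. Then there is a bounded random variable $f$ such that, for all real $s$ near $0$, the measure $dQ_s=(1+sf)\,dQ^*$ belongs to $\mathcal M^a$ and satisfies $\mathbb E^{Q_s}[Z]=s$.*

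*Proof of Theorem 3.1.* By Theorem 2.3, $w$ is continuously differentiable and $\nabla w(\lambda^*)=\mathbb E^{Q^*}[G]$. Fix $\lambda\ne\lambda^*$ and put

$$X=G^e+\lambda^*\cdot G,\qquad Z=(\lambda-\lambda^*)\cdot\big(G-\mathbb E^{Q^*}[G]\big).$$

Then (3.3) says that $u(X+Z)>u(X)$.

Clearly $\mathbb E^{Q^*}[Z]=0$. By (3.2), some $Q\in\mathcal M^e_q$ has $\mathbb E^Q[Z]\ne0$, and $Q\ll Q^*$ because $Q^*\sim P$. Take $f$ and $Q_s$ from Lemma 3.2. Since $f$ is bounded, $Q_s\in\mathcal M^a_q$, and

$$\psi(s)=U(Q_s,X)=\mathbb E^{Q^*}[(1+sf)X]-r\,\mathbb E\Big[(1+sf)^q\Big(\frac{dQ^*}{dP}\Big)^q\Big]^{1/q}$$

is differentiable at $0$ by dominated convergence. It has a maximum there, so $\psi'(0)=0$. Hence

$$u(X+Z)\ge U(Q_s,X+Z)=\psi(s)+s=u(X)+s+o(s),$$

which exceeds $u(X)$ for small $s>0$. This proves (3.3).

By (3.3), $w$ is affine on no nondegenerate segment containing $\lambda^*$. If $\lambda^*$ is optimal in (1.1), then $\nabla w(\lambda^*)=g$, and (3.3) shows that every other $\lambda$ is strictly worse. □

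*Remark 3.3.* Condition (3.2) and the equivalence of $Q^*$ served only to produce $Q$. They can be replaced by the weaker hypothesis that, for each $\mu\ne0$, the price $\mathbb E^Q[\mu\cdot G]$ is not constant on $\{Q\in\mathcal M^a\mid Q\ll Q^*\}$.

### 3.2 Proof of Lemma 3.2

By scaling we may assume $|Z|\le1$. We claim that $Z$ is not in the $L^1(Q^*)$-closure of $\{V_T\mid V\in\mathcal K\}$.

Suppose instead that $V^k\in\mathcal K$ and $V^k_T\to Z$ in $L^1(Q^*)$. Let

$$\tau_k=\inf\{t\mid |V^k_t|\ge2\}\wedge T.$$

Since $V^k$ is continuous and starts at $0$, we have $|V^k_{\tau_k}|\le2$. The process $(|V^k|-1)^+$ is a bounded $Q^*$-submartingale, and its value at $\tau_k$ is $1$ on $\{\tau_k<T\}$. By optional stopping,

$$Q^*(\tau_k<T)\le\mathbb E^{Q^*}\big[(|V^k_T|-1)^+\big]\le\mathbb E^{Q^*}|V^k_T-Z|\longrightarrow0.$$

So $V^k_{\tau_k}\to Z$ in $Q^*$-probability, and hence in $Q$-probability. The stopped processes belong to $\mathcal K$, so bounded convergence and (2.1) give $\mathbb E^Q[Z]=\lim_k\mathbb E^Q[V^k_{\tau_k}]=0$. This contradiction proves the claim.

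The Hahn–Banach theorem now gives a bounded $f$ with

$$\mathbb E^{Q^*}[fZ]=1,\qquad \mathbb E^{Q^*}[fV_T]=0\quad\text{for all }V\in\mathcal K.$$

Since $Z$ and every $V_T$ have $Q^*$-mean zero, we may subtract a constant from $f$ to arrange also that $\mathbb E^{Q^*}[f]=0$. For $|s|\,\|f\|_\infty<1$, $Q_s$ is then a probability measure with $\mathbb E^{Q_s}[Z]=s$, and it lies in $\mathcal M^a$ by (2.1). □

### 3.3 An Example without Stopping

Convex analysis alone cannot give Theorem 3.1: the conclusion fails if $\mathcal C$ is replaced by an arbitrary cone. Let $D\in L^q$ be an unbounded probability density, and consider

$$\mathcal C'=\{V\in L^\infty\mid \mathbb E[V]=\mathbb E[DV]=0\}-L^\infty_+.$$

Replace $\mathcal M^a$ by the set of probability measures $Q\ll P$ with $\mathbb E^Q\le0$ on $\mathcal C'$. Proposition 2.2 and Theorem 2.3 hold with the same proofs.

These measures have densities of the form $1-b+bD$. Every $b\in[0,1]$ occurs, but no negative $b$ does, because $D$ is unbounded. Take $n=1$, $G^e=0$ and $G=\mathbf 1_{\{D>1\}}$. Then $\mathbb E[DG]>\mathbb E[G]$, so (3.2) holds. For $\lambda\le0$, however,

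$$U(Q,\lambda G)=\lambda\mathbb E[G]+\lambda b\,\mathbb E[(D-1)G]-r\|1-b+bD\|_q\le\lambda\mathbb E[G]-r,$$

with equality at $b=0$. The maximizer is $P$ itself, and yet $w$ is affine on $(-\infty,0]$. Here the optimizer can be moved in one direction only. The stopping argument rules this out for gains from trading.

### 3.4 A Comparison with Earlier Work

The only earlier proof of Theorem 3.1 that we know is the original one in [10]. There the dual formula and differentiability are derived from the representation theory of Föllmer & Schied [8] and from results of Barrieu & El Karoui [3, 4] on inf-convolution and dilation. Strict convexity then takes four steps:

1. The dual problem is linearized, which produces two claims in $L^p$.
2. A bipolar theorem places these claims in the $L^p(P)$-closure of a cone of hedgeable claims, and from there in the $L^1(Q^*)$-closure of the simple integrals.
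3. Yor's theorem [16] represents their difference as a stochastic integral.
4. A lemma from [6] approximates that integral by simple integrals in $L^p(P)$.

Here Proposition 2.2 replaces the preliminary theory. The four steps are replaced by the identity $\psi'(0)=0$ and the argument of Section 3.2.

The individual ingredients are classical. The identification of subgradients with dual optimizers is standard convex analysis; see [15], and [5] for indifference prices. The countable additivity argument in Proposition 2.2 follows [8, Proposition 4.21]. Perturbing a measure by a bounded annihilator of a subspace of $L^1$ is the device of Douglas [7]. It underlies the Jacod–Yor theorem [12], and Acciaio & Larsson [1] combine it with Yor's theorem to study semi-static completeness. Stopping a continuous integral to keep it bounded is also a familiar step; compare [6].

Nor is Lemma 3.2 new as a statement. It can be deduced from Yor's theorem or, for equivalent measures, from the theorem of Kabanov & Stricker [13] on approximation by martingale measures with bounded densities. Our contribution is to observe that this weak consequence is all that Theorem 3.1 requires, and that it has a direct proof of a few lines.

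## 4 Prices with Jumps

Continuity entered only through the bound $|V^k_{\tau_k}|\le2$. It can be removed at the cost of more stochastic calculus, by adapting the classical construction of martingale measures from bounded orthogonal martingales [14, Section IV.3].

We use the Galtchouk–Kunita–Watanabe decomposition [11, Chapter IV]. If $S$ is a locally square-integrable martingale, every square-integrable martingale $M$ can be written as

$$M=M_0+\int\theta\,dS+N,\tag{4.1}$$

where the last two terms are square-integrable martingales starting at $0$ and $\langle N,S^i\rangle=0$ for all $i$.

**Theorem 4.1.** *Theorem 3.1 remains true, with its other hypotheses unchanged, if $S$ is only assumed to be a locally bounded semimartingale.*

*Proof.* It suffices to prove Lemma 3.2 for such $S$ and for $\mathcal F_T$-measurable $Z$. Work under $Q^*$, with the filtration completed, and apply (4.1) to the bounded martingale $M_t=\mathbb E^{Q^*}[Z\mid\mathcal F_t]$. For integers $j,k\geq1$, put

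$$N^k=\int\mathbf 1_{\{|\theta|\le k\}}\,dN,\qquad \tau=\sigma_j\wedge\inf\{t\mid |N^k_t|\ge j\},\qquad f=M_0+N^k_\tau.$$

The jumps $\Delta N^k=\mathbf 1_{\{|\theta|\le k\}}(\Delta M-\theta\cdot\Delta S)$ are uniformly bounded on $[0,\sigma_j]$, so $f$ is bounded. It has mean zero, and orthogonality gives $\mathbb E^{Q^*}[fV_T]=0$ for all $V\in\mathcal K$. Moreover,

$$\mathbb E^{Q^*}[fZ]=\mathbb E^{Q^*}\Big[M_0^2+\int_0^\tau\mathbf 1_{\{|\theta|\le k\}}\,d\langle N\rangle\Big].$$

If this is positive for some $j$ and $k$, we rescale $f$ and finish as in Section 3.2.

Otherwise, letting $j\to\infty$ and then $k\to\infty$ gives $M_0=0$ and $N=0$. Then $M=\int\theta\,dS$, and this identity persists under $Q\ll Q^*$. Since $M$ is bounded, it is a $Q$-martingale by the result of [2] recalled in Section 2.1. Hence $\mathbb E^Q[Z]=0$, contrary to hypothesis. □

## 5 Conclusions

Under power shortfall risk, with non-redundant options and an equivalent dual optimizer, uniqueness of the static hedge reduces to a first-order condition in one real variable. The market only has to supply two-sided bounded perturbations of the optimizer. These come from a stopping argument when prices are continuous, and from an orthogonal decomposition when they are locally bounded.
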